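\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Group-Strategyproof Lotteries That Treat Equals Equally:\\
Posted Trades and Tight Limits on Ex-Post Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized mechanisms that allocate every one of a set of indivisible items to $n$ agents
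with private additive valuations. We require group-strategyproofness in expectation (no coalition
can help one member without hurting another) and equal treatment of equals (agents with the same
report receive each item with the same probability). We first prove a structure theorem. On every
open convex domain of valuations, such a mechanism gives each item to each agent with probability
$1/n$, unless the convex hull of the reports meets one of a fixed family of non-crossing
hyperplanes. If values may have either sign, the mechanism can depart from equal probabilities only
along one fixed vector. We then determine the cost in ex-post fairness. For goods, for chores and
for mixed items, the best worst-case guarantee of these mechanisms is envy-freeness up to
$\Theta(\sqrt n)$ items. For goods and every $n\ge3$, envy-freeness up to one item cannot be
guaranteed, and the best guaranteed fraction of the maximin share is exactly $1/n$. In contrast, a
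constant fraction is known to be attainable when only single agents may misreport.

\medskip\noindent\textbf{Key words:} fair division; mechanism design; group-strategyproofness;
randomization; best of both worlds
\end{abstract}

\section{Introduction}

Tasks, equipment and similar resources often have to be handed out whole, without payments, and on
the basis of what the recipients say about their preferences. Deterministic rules cope poorly with
this. Even for two agents with additive valuations, no deterministic strategyproof mechanism that
allocates all goods is envy-free up to one item (EF1) \citep{ABCM17}. Lotteries do better. They can
be envy-free before the draw and EF1 after it \citep{AFSV24,ABL26}, and several recent mechanisms
combine fairness in every realization with strategyproofness in expectation
\citep{BT25,BFM26,MTW26}.

People who share work or resources usually know each other, so they can also misreport together.
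\citet{SC24} show that a lottery can withstand this. Their mechanism $\mathsf{RandChore}$ is
\emph{group}-strategyproof in expectation, ex-ante envy-free, ex-post EF1 and efficient. It also
treats equals equally, in the sense that agents with the same report have the same probability of
receiving each chore. It is designed for a restricted domain, in which a chore costs an agent either
nothing or a public amount. Sun and Chen ask what is possible for general valuations, and they point
out that efficiency, EF1 and approximate equitability conflict there. That conflict does not involve
incentives, and it disappears if we ask only for small envy. This raises a first question:

\begin{quote}
For general additive valuations, how fair after the draw can a group-strategyproof lottery that
treats equals equally be?
\end{quote}

There is one trivial way to prevent collusion. If each item goes to each agent with probability
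$1/n$, then reports do not affect expected utilities, and they can safely be used to decide how the
items are bundled. We call these probabilities \emph{equal division}. Recent progress on truthful
lotteries comes from moving away from equal division, for instance by raising an agent's chances of
getting her favorite items \citep{BFM26,MTW26}. So the first question depends on a second one:

\begin{quote}
In what ways can such a lottery depart from equal division?
\end{quote}

\subsection{Main results}

We consider mechanisms that allocate all items, are group-strategyproof in expectation (GSPIE) in
the sense of \citet{SC24}, and satisfy equal treatment of equals (ETE) as described above. Every
anonymous mechanism satisfies ETE. We do not assume efficiency, continuity or symmetry between
items, and mechanisms may use cardinal information freely.

Section~\ref{sec:structure} addresses the second question. On any open convex set of valuations, a
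GSPIE and ETE mechanism determines a family of hyperplanes, no two of which meet inside the set. The
mechanism uses equal division whenever the convex hull of the reports avoids these hyperplanes
(Theorem~\ref{thm:structure}). For mixed items, where values may have either sign, this pins down
the form of the mechanism at every profile. There is one vector $d$, fixed in advance, and each
agent's probabilities differ from equal division by a multiple of $d$. As far as expected utilities
are concerned, the mechanism only asks each agent whether her value for $d$ is positive, zero or
negative (Theorem~\ref{thm:mixed}).

Sections~\ref{sec:envy} and~\ref{sec:mms} answer the first question. For GSPIE and ETE mechanisms
we prove the following.
\begin{itemize}
\item For goods, for chores and for mixed items, the best worst-case guarantee is ex-post
envy-freeness up to $\Theta(\sqrt n)$ items (Theorem~\ref{thm:sqrt}). Our contribution is the lower
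bound. It shows that the known equal-division mechanisms are asymptotically optimal in this class.
\item Ex-post EF1 is impossible for every $n\ge3$ with $n+1$ goods, and for two agents with two mixed
items (Theorem~\ref{thm:ef1}).
\item For goods and every $n\ge3$, the largest fraction of the maximin share that can be guaranteed
ex-post is exactly $1/n$ (Theorem~\ref{thm:mms}). The mechanism of \citet{MTW26} satisfies ETE, is
strategyproof in expectation for individuals, and guarantees $1/6$. Hence, under ETE, protection
against coalitions costs a factor of $\Theta(n)$.
\end{itemize}

\subsection{Other related works}

Group-strategyproofness is compatible with fairness and efficiency for binary goods \citep{HPPS20}
and for restricted additive chores \citep{SC24}. For general additive goods, \citet{BT25} give
truthful lotteries based on equal division. These are EF1 for two agents, and for $n$ agents they
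guarantee envy-freeness up to $O(\sqrt n)$ goods or a $1/n$ fraction of the maximin share.
\citet{CDNS26} obtain the $O(\sqrt n)$ bound for values of either sign. Equal division is known to be
incompatible with EF1 for three agents \citep{BT25} and with a guarantee of more than $1/n$ of the
maximin share \citep{BFM26}. Those negative results concern one particular matrix of probabilities.
We build on them to obtain bounds for all GSPIE and ETE mechanisms. \citet{HTYZ25} take a different
approach to collusion and measure what coalitions gain under particular rules.

The closest predecessor of our structure theorem is due to \citet{BJ95}. They show that
strategyproof and individually rational exchange must take place in prespecified proportions. With
more than two agents they use further axioms, including anonymity and non-bossiness. Their domain
consists of strictly quasi-concave utilities. Expected utilities are linear, and on the linear
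domain there are many more strategyproof rules \citep{FWVP24}, so their theorem does not apply here.
\citet{HR87} show that dominant-strategy bilateral trade essentially amounts to drawing a posted
price at random. Our Lemma~\ref{lem:posted} starts from the integral identities behind that result.
Other impossibility results assume efficiency, either for linear exchange economies \citep{S97} or
for group-strategyproof random assignment \citep{B16}.

The link between envy and discrepancy comes from \citet{MS22}, and it guides our $\Omega(\sqrt n)$
bound. Discrepancy lower bounds show that each partition is unbalanced for some valuation. We need
each partition to be unbalanced on average over the agents, and we need the valuations to lie in a
hyperplane chosen by the mechanism.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:structure} proves the structure
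theorems. Sections~\ref{sec:envy} and~\ref{sec:mms} apply them to envy and to maximin shares, and
Section~\ref{sec:conclusions} concludes. Three proofs are completed in the appendix.

\section{Preliminaries}\label{sec:prelim}

There is a set $N=\{1,\ldots,n\}$ of $n\ge2$ agents and a set $E=\{e_1,\ldots,e_m\}$ of indivisible
items. Agent $i$ has an additive valuation $v_i$, also called her \emph{type}, which we view as a
vector in $\R^m$. All types and reports belong to a common set $D\subseteq\R^m$. We speak of
\emph{goods} if $D=(0,\infty)^m$, of \emph{chores} if $D=(-\infty,0)^m$, and of \emph{mixed items} if
$D=\R^m$. A \emph{profile} is an element $\bv=(v_1,\ldots,v_n)$ of $D^n$. We write $\one$ for the
all-ones vector and $\chi_e$ for the unit vector of item $e$. For $d\ne0$, the hyperplane
$\{u\in\R^m:u\cdot d=0\}$ is denoted by $d^\perp$.

\subsection{Fractional and randomized allocations}

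An \emph{allocation} $\bA=(A_1,\ldots,A_n)$ is a partition of $E$ into possibly empty bundles. A
\emph{mechanism} maps each profile $\bv$ to a lottery over allocations. Let $x_i(\bv)\in[0,1]^m$
list the probabilities with which agent $i$ receives the items. Then $\sum_ix_i(\bv)=\one$, and
agent $i$ has expected utility $u\cdot x_i(\bv)$ if her true type is $u$. The mechanism \emph{uses
equal division} at $\bv$ if $x_i(\bv)=\one/n$ for all $i$. This leaves the correlation between items
unrestricted.

\subsection{Strategyproofness and equal treatment}

\begin{definition}[GSPIE and SPIE]
A mechanism is group-strategyproof in expectation (GSPIE) if there are no set $S\subseteq N$ and
profiles $\bv,\bv'$ that agree outside $S$ such that $v_i\cdot x_i(\bv')\ge v_i\cdot x_i(\bv)$ for
all $i\in S$, with strict inequality for some $i\in S$. It is strategyproof in expectation (SPIE) if
this holds for sets $S$ of size one.
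\end{definition}

\begin{definition}[ETE]
A mechanism satisfies equal treatment of equals (ETE) if $x_i(\bv)=x_j(\bv)$ whenever $v_i=v_j$.
\end{definition}

\subsection{Fairness criteria}

\begin{definition}[EF$k$]
Let $k\ge1$ be an integer. An allocation is envy-free up to $k$ items (EF$k$) if for all $i,j\in N$
there is a set $X\subseteq A_i\cup A_j$ with $|X|\le k$ and
$v_i(A_i\setminus X)\ge v_i(A_j\setminus X)$.
\end{definition}

\begin{definition}[MMS]
For goods, the maximin share of a type $u$ is $\MMS(u)=\max_{\bA}\min_ju(A_j)$. An allocation is
$\alpha$-MMS if $v_i(A_i)\ge\alpha\,\MMS(v_i)$ for all $i\in N$.
\end{definition}

A mechanism has one of these properties \emph{ex-post} if, at every profile, each allocation with
positive probability has it. It is \emph{ex-ante envy-free} if
$v_i\cdot x_i(\bv)\ge v_i\cdot x_j(\bv)$ for all $\bv$, $i$ and $j$.

All these properties survive when $D$ is made smaller. So our impossibility results also hold when
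zero values are allowed. In that case they extend to any larger number of items, by adding items
that everyone values at zero.

\section{The structure of group-strategyproof mechanisms}\label{sec:structure}

This section proves the following two theorems.

\begin{theorem}\label{thm:structure}
Let $D\subseteq\R^m$ be open and convex. For every \textnormal{GSPIE} and \textnormal{ETE} mechanism
on $D$, there is a family $\cH$ of hyperplanes through the origin such that:
\begin{itemize}
\item[(i)] no point of $D$ lies on two members of $\cH$, and each compact subset of $D$ meets only
finitely many members;
\item[(ii)] the mechanism uses equal division at every profile $\bv$ for which the convex hull of
$v_1,\ldots,v_n$ meets no member of $\cH$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:mixed}
For every \textnormal{GSPIE} and \textnormal{ETE} mechanism for mixed items, there are a vector
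$d\in\R^m$ and real functions $t_1,\ldots,t_n$ such that
\[
x_i(\bv)=\one/n+t_i(\bv)\,d\qquad\text{for all $i$ and $\bv$.}
\]
If $v_i\cdot d\ne0$, then $t_i(\bv)$ is determined by the signs of $v_1\cdot d,\ldots,v_n\cdot d$.
\end{theorem}

A trade along one vector can really occur. Take two agents and $\|d\|_\infty\le1/2$, let
$\sigma_i=\sgn(v_i\cdot d)$, and put $t_1=-t_2=\sgn(\sigma_1-\sigma_2)$. Checking the nine sign
patterns shows that this rule is GSPIE.

The proof has three steps. We first show that, when there are only two distinct reports, trade
happens on terms that are posted in advance. We then show that more diverse reports cannot create
trade in a region where two reports do not. Finally, we show that two posted hyperplanes cannot
cross. It is convenient to subtract equal division and to allow a player to stand for several
agents.

\begin{definition}
Let $D$ be an open convex subset of a Euclidean space, and let $N$ be a finite set of at least two
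players with weights $w_i>0$. A \emph{trade rule} is a bounded map that assigns a vector $z_i(\bv)$
of that space to each player $i$ at each $\bv\in D^N$, such that:
\begin{itemize}
\item[(T1)] $\sum_iw_iz_i(\bv)=0$;
\item[(T2)] $z_i(\bv)=z_j(\bv)$ whenever $v_i=v_j$;
\item[(T3)] there are no $S\subseteq N$ and $\bv,\bv'$ agreeing outside $S$ with
$v_i\cdot z_i(\bv')\ge v_i\cdot z_i(\bv)$ for all $i\in S$ and some inequality strict.
\end{itemize}
\end{definition}

A GSPIE and ETE mechanism gives the trade rule $z_i=x_i-\one/n$ with unit weights. Two operations
produce new trade rules. We may \emph{restrict} a rule to an open convex subset of $D$. We may also
\emph{merge} a set $S$ of players into one player of weight $w(S)=\sum_{i\in S}w_i$, by requiring
them to report a common type.

We use two consequences of (T2) and (T3) repeatedly.
\begin{itemize}
\item[(C1)] Players who share a type cannot gain by all reporting the same false type.
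\item[(C2)] Let $y=z(\bv')$ be the outcome at any profile. If $v_i\cdot y_i\ge0$ for all $i$, with
some inequality strict, then $z(\bv)\ne0$.
\end{itemize}

Let $S$ be a nonempty proper subset of $N$. For $a,b\in D$, let $f_S(a,b)=\sum_{i\in S}w_iz_i$ be
the total transfer to $S$ when its members report $a$ and all others report $b$. Members of $S$ then
receive $f_S(a,b)/w(S)$, and the others receive $-f_S(a,b)/w(N\setminus S)$. By (T1) and (T2) we
have $f_S(a,a)=0$. Each side can copy the report of the other, so (C1) gives
\begin{equation}\label{eq:ir}
a\cdot f_S(a,b)\ \ge\ 0\ \ge\ b\cdot f_S(a,b).
\end{equation}
We call a nonzero value $d$ of $f_S$ a \emph{posted trade of $S$}, and we call $d^\perp$ a
\emph{posted hyperplane of $S$}. Then $-d$ is a posted trade of $N\setminus S$. By \eqref{eq:ir},
if $f_S(a,b)\ne0$, its hyperplane meets the segment $[a,b]$. A pair $(a,b)\in D^2$ \emph{accepts}
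$d$ if $a\cdot d>0>b\cdot d$.

\begin{lemma}\label{lem:posted}
If $(a,b)$ accepts a posted trade $d$ of $S$, then $f_S(a,b)=\lambda d$ for some $\lambda\ge1$. In
particular, two posted trades of $S$ accepted by the same pair are positive multiples of each other.
\end{lemma}

\begin{proof}
Let $h=a-b$ and $v(s)=b+sh$, where $s$ ranges over an open interval that contains $[0,1]$ and on
which $v(s)\in D$. Write $F(s,t)=f_S(v(s),v(t))$ and
\[
q(s,t)=h\cdot F(s,t),\qquad U(s,t)=v(s)\cdot F(s,t),\qquad V(s,t)=-v(t)\cdot F(s,t).
\]
Then $U+V=(s-t)q$. By (C1),
\[
U(s,t)\ge U(s',t)+(s-s')q(s',t),\qquad V(s,t)\ge V(s,t')-(t-t')q(s,t').
\]
Thus $U$ is convex in $s$ with subgradient $q$, and $V$ is convex in $t$ with subgradient $-q$. All
three functions vanish when $s=t$. Hence $q$ is nondecreasing in $s$, nonincreasing in $t$ and
nonnegative for $s\ge t$, and
\begin{equation}\label{eq:int}
U(s,t)=\int_t^sq(\sigma,t)\,d\sigma,\qquad V(s,t)=\int_t^sq(s,\tau)\,d\tau.
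\end{equation}
Put $\mu(p)=\lim_{\epsilon\downarrow0}q(p+\epsilon,p-\epsilon)$. For $t<p<s$, monotonicity and
\eqref{eq:int} give
\begin{equation}\label{eq:mu}
q(s,t)\ge\mu(p),\qquad U(s,t)\ge(s-p)\mu(p),\qquad V(s,t)\ge(p-t)\mu(p).
\end{equation}

We claim that
\begin{equation}\label{eq:atom}
\mu(p)\ge h\cdot g\qquad\text{for every value $g$ of $f_S$ with $v(p)\cdot g=0$.}
\end{equation}
At $(s,t)=(p+\epsilon,p-\epsilon)$, both $U$ and $V$ are at least $\epsilon\mu(p)$, and their sum is
$2\epsilon(\mu(p)+o(1))$. So each equals $\epsilon(\mu(p)+o(1))$. If all players instead report the
profile that produces $g$, both quantities are replaced by $\epsilon\,h\cdot g$. If
$h\cdot g>\mu(p)$, everyone gains for small $\epsilon$, contrary to (T3). This proves
\eqref{eq:atom}.

Let $p\in(0,1)$ satisfy $v(p)\cdot d=0$. By \eqref{eq:atom}, $\mu(p)\ge h\cdot d>0$. Let
$d'=f_S(a,b)=F(1,0)$. By \eqref{eq:mu}, the pair $(a,b)$ accepts $d'$, and
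$h\cdot d'\ge h\cdot d$. Let $p'\in(0,1)$ satisfy $v(p')\cdot d'=0$. Applying \eqref{eq:atom} to
$d'$ gives
\[
U(1,0)=(1-p')\,h\cdot d'\le(1-p')\mu(p'),\qquad V(1,0)=p'\,h\cdot d'\le p'\mu(p').
\]
If $p<p'$, then \eqref{eq:int} and \eqref{eq:mu} give $U(1,0)\ge(p'-p)\mu(p)+(1-p')\mu(p')$. If
$p>p'$, they give $V(1,0)\ge p'\mu(p')+(p-p')\mu(p)$. Both are impossible, so $p=p'$.

We have shown that, whenever a pair accepts a posted trade of $S$, its segment crosses that trade's
hyperplane at a point that depends only on the pair. Now translate $a$ and $b$ by the same small
vector of $d^\perp$. The new pair still accepts $d$ and $d'$, so its segment crosses $d^\perp$ and
$d'^\perp$ at the same point. These points fill a relatively open subset of $d^\perp$. Therefore
$d'=\lambda d$, and $\lambda\ge1$ because $h\cdot d'\ge h\cdot d>0$.
\end{proof}

By Lemma~\ref{lem:posted}, restricting a rule to an open convex set $O$ keeps, up to positive
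factors, exactly those posted trades whose hyperplanes meet $O$.

\begin{lemma}\label{lem:finite}
\textnormal{(a)} Distinct posted hyperplanes of the same set $S$ do not meet in $D$.
\textnormal{(b)} Each compact subset of $D$ meets only finitely many posted hyperplanes.
\end{lemma}

\begin{proof}
(a) Suppose that $d$ and $d'$ are linearly independent posted trades of $S$ and that $p\in D$ lies
on both hyperplanes. Choose $h$ with $h\cdot d=h\cdot d'=1$. For small $\epsilon>0$, the pair
$(p+\epsilon h,p-\epsilon h)$ accepts both trades, contrary to Lemma~\ref{lem:posted}.

(b) Otherwise some $S$ has posted trades $d_1,d_2,\ldots$ with distinct hyperplanes that contain
points $p_1,p_2,\ldots$ of the compact set. Along a subsequence, $p_k\to p\in D$ and
$d_k/\|d_k\|_2\to h$. For a fixed small $\epsilon>0$, the pair $(p+\epsilon h,p-\epsilon h)$ accepts
$d_k$ for all large $k$. This again contradicts Lemma~\ref{lem:posted}.
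\end{proof}

The next lemma passes from two distinct reports to any number. The idea is that any trade would
also be welcome at a profile with fewer distinct types, and the players there could imitate the
profile that produces it.

\begin{lemma}\label{lem:notrade}
Let $K\subseteq D$ be a nonempty open convex set that meets no posted hyperplane.
\begin{itemize}
\item[(a)] If all reports lie in $K$, then $z=0$.
\item[(b)] Let $C$ be a nonempty proper subset of $N$ that has no posted trade. If its members
report a common type $c\in D$ and all other reports lie in $K$, then $z=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on the number $r$ of distinct reports. For $r\le2$, a nonzero outcome would
give a posted hyperplane that meets $K$. Let $r\ge3$. Divide the players into classes by their
reports $u_1,\ldots,u_r$, and let $y_1,\ldots,y_r$ be the vectors they receive. By induction, a class
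obtains zero if it copies another class. So (C1) gives $u_t\cdot y_t\ge0$. Since $K$ is open, for
each $t$ with $y_t\ne0$ there is $u'_t\in K$ with $u'_t\cdot y_t>0$.

Suppose that $y_1\ne0$, say. For classes with $y_t=0$, put $u'_t=u'_1$. If there is such a class,
the types $u'_t$ form a profile with fewer than $r$ distinct reports. Its outcome is zero by
induction, contrary to (C2). So all $y_t$ are nonzero. The sets $\{u\in K:u\cdot y_t\ge0\}$ are
nonempty and closed in $K$, and by (T1) they cover $K$. As $K$ is connected, two of them share a
point $u$. Give type $u$ to these two classes and type $u'_t$ to every other class $t$. The outcome
is again zero by induction. Since $r\ge3$, some class values its $y_t$ strictly positively, and
(C2) is violated.

(b) We use induction on the number $r$ of distinct reports outside $C$. For $r=1$ the claim holds
because $C$ has no posted trade. For $r\ge2$, define $u_t$ and $y_t$ as above for the classes outside
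$C$, and let $y_0$ be the vector received by the members of $C$. Induction and (C1) give
$u_t\cdot y_t\ge0$. The members of $C$ can report a type in $K$, so part (a) gives $c\cdot y_0\ge0$.

Suppose that the outcome is nonzero. By (T1) we may assume that $y_1\ne0$. Choose the types $u'_t$ as
in (a). If some $u\in K$ had $u\cdot y_0\ge0$, then giving type $u$ to $C$ and $u'_t$ to class $t$
would contradict (a) and (C2). So $u\cdot y_0<0$ throughout $K$. From now on keep $C$ at type $c$.
If some $y_t$ with $t\ge1$ is zero, the types $u'_t$ contradict the induction hypothesis and (C2).
Otherwise the $r$ open sets $\{u\in K:u\cdot y_t>0\}$ are nonempty, and by (T1) they cover $K$. Two
of them share a point. Giving it to both classes, and $u'_t$ to every other class $t$, yields the
same contradiction.
\end{proof}

It remains to compare the hyperplanes of different sets of players.

\begin{proposition}\label{prop:cross}
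In any trade rule, distinct posted hyperplanes do not meet in $D$.
\end{proposition}

\begin{proof}
Suppose that hyperplanes of $S$ and of $S'$ are distinct and meet at $p\in D$. Merge each nonempty
set among $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $N\setminus(S\cup S')$ into one player.
Both hyperplanes remain posted, so it suffices to treat rules with two, three or four players. For
two players, Lemma~\ref{lem:finite}(a) applies. We treat three players here. The case of four players
builds on this one and is proved in Appendix~\ref{app:four}.

By Lemma~\ref{lem:finite}(b), there is an open ball $O\subseteq D$ around $p$ that meets only posted
hyperplanes through $p$. With three players, each posted hyperplane belongs to a single player. By
Lemma~\ref{lem:finite}(a), each player has at most one through $p$. So two or three hyperplanes meet
$O$, and they come from posted trades $d_i$ of different players $i$.

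We first arrange, after renaming the players, that
\[
K=\{u\in O:u\cdot d_1<0,\ u\cdot d_2<0\}
\]
meets no posted hyperplane. With two hyperplanes this is clear. If there are three and
$d_1,d_2,d_3$ are linearly independent, move $p$ within $d_1^\perp\cap d_2^\perp$ off $d_3^\perp$ and
shrink $O$. Otherwise $\alpha_1d_1+\alpha_2d_2+\alpha_3d_3=0$ with all $\alpha_i\ne0$. Two
coefficients have the same sign, say $\alpha_1$ and $\alpha_2$, and then $u\cdot d_3\ne0$ on $K$.

Choose vectors $h_1,h_2$ with $h_1\cdot d_1=h_2\cdot d_2=\rho>0$ and
$h_1\cdot d_2=h_2\cdot d_1=0$. Take them so short that
\begin{equation}\label{eq:coords}
\pt{s}{t}:=p+sh_1+th_2
\end{equation}
lies in $O$ for $|s|,|t|\le1$. For $0<\epsilon<1$, let $y$ be the outcome at the profile
\[
v_1=\pt{\epsilon}{-1},\qquad v_2=\pt{-1}{\epsilon},\qquad v_3=\pt{-1}{-1}.
\]
If one of players 1 and 3 copies the other, the resulting pair of reports accepts $d_2$. By
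Lemma~\ref{lem:posted}, the copying player then receives a vector worth at least $\rho/w(N)$ to her.
If player 2 copies player 3, the resulting pair accepts $d_1$, and player 2 obtains at least
$\rho/w(N)$. Hence $v_i\cdot y_i\ge\rho/w(N)$ for all $i$.

This bound does not depend on $\epsilon$, and the rule is bounded. So, for small $\epsilon$, all
players still value their parts of $y$ strictly positively after $\epsilon$ is replaced by
$-\epsilon$ in their types. The new types lie in $K$, where the outcome is zero by
Lemma~\ref{lem:notrade}(a). This contradicts (C2).
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\cH$ consist of the posted hyperplanes of the rule $z_i=x_i-\one/n$. Part (i) is
Proposition~\ref{prop:cross} together with Lemma~\ref{lem:finite}(b). If the convex hull of the
reports meets no member of $\cH$, then by (i) neither does a small open convex neighborhood of it.
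Lemma~\ref{lem:notrade}(a) gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Every posted hyperplane contains the point $0\in D$, so there is at most one. If there is none, the
mechanism always uses equal division, and we take $d=0$. Otherwise let it be $H=d^\perp$.

Restrict the reports to $H$ and project each $z_i$ orthogonally onto $H$. This gives a trade rule on
$H$. It has no posted trade, because all values of all $f_S$ are multiples of $d$. By
Lemma~\ref{lem:notrade}(a), $v_i\cdot z_i(\bv)=0$ for all $i$ and all $\bv\in H^n$. Now let $y$ be
the outcome at an arbitrary profile, and let $v_i$ be the projection of $y_i$ onto $H$. Then
$v_i\cdot y_i=\|v_i\|_2^2\ge0$, so (T3) with $S=N$ forces $v_i=0$ for all $i$. Thus each $y_i$ is a
multiple of $d$.

For the last claim, change one report $v_j$ without changing the sign of $v_j\cdot d$. If this sign
is nonzero, strategyproofness in both directions shows that $t_j$ does not change. If it is zero,
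agent $j$ does not care about $t_j$. In either case she is indifferent between the two outcomes under
both of her types. If $t_i$ changed for some $i\ne j$ with $v_i\cdot d\ne0$, then $\{i,j\}$ would
violate (T3) at one of the two profiles. Changing the reports one at a time finishes the proof.
\end{proof}

\section{Envy for goods, chores and mixed items}\label{sec:envy}

The main result of this section determines the order of the best envy guarantee.

\begin{theorem}\label{thm:sqrt}
There are constants $c,C>0$ such that the following hold for goods, for chores and for mixed items.
\begin{itemize}
\item[(i)] For every $n\ge128$ there is $m\le n^2$ such that every \textnormal{GSPIE},
\textnormal{ETE} and ex-post \textnormal{EF$k$} mechanism for $n$ agents and $m$ items has
$k\ge c\sqrt n$.
\item[(ii)] For all $n$ and $m$, some \textnormal{GSPIE} and \textnormal{ETE} mechanism is ex-ante
envy-free and ex-post \textnormal{EF$k$} with $k\le C\sqrt n$.
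\end{itemize}
\end{theorem}

Part (ii) is known \citep{BT25,CDNS26}, and Appendix~\ref{app:upper} recalls the argument. For part
(i) we use a standard fact in the spirit of \citet{K77}, proved in Appendix~\ref{app:signs}.

\begin{lemma}\label{lem:signs}
For every integer $s\ge1$ and $T=64s$, there are $M_1,\ldots,M_T\in\{-1,1\}^s$ such that
$\frac1T\sum_t|M_t\cdot y|\ge\|y\|_2/4$ for all $y\in\R^s$.
\end{lemma}

Fix $n\ge128$ and put $s=\lfloor n/128\rfloor$, $T=64s$, $\ell=\lfloor n/12\rfloor$ and
$\theta=\ell/n$. Then $2T\le n$ and $1/14\le\theta\le1/12$. There are $m=s\ell$ items, divided into
$s$ blocks of $\ell$ items. We identify a valuation that is constant on each block with a vector in
$\R^s$. For a valuation $v$ and an allocation $\bA$, let
\[
\Phi(v,\bA)=\max_jv(A_j)-v(E)/n\ \ge\ 0 .
\]
Given $\gamma\in\R^s$, define $\delta_t=M_t$ if $\gamma=0$, and otherwise
\[
\delta_t=M_t-\frac{M_t\cdot\gamma}{\|\gamma\|_1}\,\sgn(\gamma),
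\]
where the sign is taken coordinatewise. Then $\delta_t\cdot\gamma=0$ and $\|\delta_t\|_\infty\le2$.

\begin{lemma}\label{lem:unbalanced}
Let $u$ lie in $[3,5]^s$ or in $[-5,-3]^s$, and let $u\cdot\gamma=0$. Every allocation $\bA$
satisfies
\[
\frac1T\sum_{t=1}^T\bigl(\Phi(u+\delta_t,\bA)+\Phi(u-\delta_t,\bA)\bigr)\ \ge\
\frac{\theta\sqrt s}{64}.
\]
\end{lemma}

\begin{proof}
Let $y_j\in\R^s$ have as its $b$th coordinate the number of items of block $b$ in $A_j$, minus
$\theta$. Then $\sum_jy_j=0$, and $\Phi(v,\bA)=\max_jv\cdot y_j$ for $v\in\R^s$. Since $\Phi\ge0$,
\[
\Phi(u+\delta_t,\bA)+\Phi(u-\delta_t,\bA)\ \ge\ \max_j\bigl(u\cdot y_j+|\delta_t\cdot y_j|\bigr)\
\ge\ \frac1n\sum_j|\delta_t\cdot y_j|.
\]
Put $r_j=y_j-\lambda_j\gamma$, where $\lambda_j=\sgn(\gamma)\cdot y_j/\|\gamma\|_1$, or
$\lambda_j=0$ if $\gamma=0$. Then $\delta_t\cdot y_j=M_t\cdot r_j$. By Lemma~\ref{lem:signs}, the
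left side of the claimed inequality is at least $\frac1{4n}\sum_j\|r_j\|_2$. As
$\|r_j\|_2\ge\|r_j\|_1/\sqrt s$, it suffices to show that $\|r_j\|_1\ge\theta s/8$ for at least
half of the bundles.

Write $\gamma=\gamma^+-\gamma^-$ for the positive and negative parts. Weight the blocks in three
ways: by $\one$, by $\gamma^+$ and by $\gamma^-$. Each block meets at most $\theta n$ bundles. So for
each weighting, at most $2\theta n\le n/6$ bundles meet blocks that carry more than half of the total
weight. Hence, for at least $n/2$ bundles $A_j$, the set $Z$ of blocks disjoint from $A_j$ carries at
least half of the weight under all three weightings.

Fix such a bundle. We may assume that $\lambda_j\ge0$, since otherwise we exchange the roles of
$\gamma^+$ and $\gamma^-$. For $b\in Z$, the $b$th coordinate of $r_j$ is
$-\theta-\lambda_j\gamma_b$. Therefore
\begin{align*}
\|r_j\|_1&\ge\sum_{b\in Z,\ \gamma_b\ge0}(\theta+\lambda_j\gamma_b)
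+\frac14\sum_{b\in Z,\ \gamma_b<0}(\theta+\lambda_j\gamma_b)\\
&\ge\frac{\theta|Z|}4+\lambda_j\Bigl(\frac{\|\gamma^+\|_1}2-\frac{\|\gamma^-\|_1}4\Bigr).
\end{align*}
From $u\cdot\gamma=0$ we get $\|\gamma^-\|_1\le\frac53\|\gamma^+\|_1$, so the last term is
nonnegative. Since $|Z|\ge s/2$, we obtain $\|r_j\|_1\ge\theta s/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(i)]
A mechanism for mixed items restricts to one for goods, so we consider goods and chores. Let $Q$ be
the set of block-constant valuations $[3,5]^s$ for goods and $[-5,-3]^s$ for chores. Let $\cH$ be
given by Theorem~\ref{thm:structure}. We choose $u$ and $\gamma$ below. In the profile $\bv$, the
first $2T$ agents have the types $u\pm\delta_t$ and the others have type $u$.

If no member of $\cH$ meets $Q$, let $u$ be the center of $Q$ and let $\gamma=0$. All types lie in
$Q$, so the mechanism uses equal division at $\bv'=\bv$.

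Otherwise choose $u\in Q$ on a member $d^\perp$ of $\cH$, and let $\gamma_b$ be the sum of the
entries of $d$ over block $b$. Then $u\cdot\gamma=0$. All types lie in $D\cap d^\perp$, with values
between $1$ and $7$ in absolute value. By Theorem~\ref{thm:structure}(i), some neighborhood of their
convex hull meets no member of $\cH$ other than $d^\perp$. So, for all small $\eta>0$, the mechanism
uses equal division at the profile $\bv'$ given by $v'_i=v_i+\eta d$. Take $\eta$ so small that
$2\eta\|d\|_1\le1$.

In both cases, draw $\bA$ from the lottery at $\bv'$. No item has absolute value above $8$, so EF$k$
gives $\max_jv'_i(A_j)-v'_i(A_i)\le8k$. Equal division gives
$\mathbb{E}[v'_i(A_i)]=v'_i(E)/n$. Hence $\mathbb{E}[\Phi(v'_i,\bA)]\le8k$, and so
$\mathbb{E}[\Phi(v_i,\bA)]\le8k+1\le9k$. Taking expectations in Lemma~\ref{lem:unbalanced} yields
$18k\ge\theta\sqrt s/64$. Since $\theta\ge1/14$ and $s\ge n/256$, the bound follows.
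\end{proof}

The constant $c$ is small, so Theorem~\ref{thm:sqrt} excludes EF1 only for large $n$. For goods and
mixed items we can give the exact threshold. With two agents and goods, equal division can be
implemented by EF1 allocations \citep[Theorem~3.1]{BT25}. All other cases are impossible.

\begin{theorem}\label{thm:ef1}
No mechanism is \textnormal{GSPIE}, \textnormal{ETE} and ex-post \textnormal{EF1} for $n\ge3$ agents
and $n+1$ goods. The same holds for two agents and two mixed items.
\end{theorem}

\begin{proof}
For goods we adapt the three-agent example of \citet{BT25}. By Theorem~\ref{thm:structure}(i), a
small ball around $\one$ meets either no member of $\cH$ or a single member $d^\perp$ that passes
through $\one$. In the second case $d\cdot\one=0$, so we can name the items so that
$d(e_1)>0>d(e_2)$. For small $\epsilon>0$, choose $v_1$ very close to $\one-\epsilon\chi_{e_2}$ and
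all other types very close to $\one+\epsilon\chi_{e_1}$, with strict rankings as follows:
\begin{itemize}
\item agent 1 ranks $e_2$ last and $e_1$ second to last;
\item agent 2 ranks $e_1,e_2,e_3$ first, in this order, and $e_4$ last;
\item agents $3,\ldots,n$ rank $e_1,e_2,e_4$ first, in this order, and $e_3$ last.
\end{itemize}
All types lie in the ball, and in the second case they satisfy $v_i\cdot d>0$. So the mechanism uses
equal division.

All values are positive and $m=n+1$, so no bundle of an EF1 allocation is empty. Thus one agent holds
a pair, and every other agent holds a single item that she prefers to her worse item in the pair.
The expected size of each bundle is $1+1/n$, so each agent holds the pair with probability $1/n$. An
agent never holds her last-ranked item alone, yet she receives it with probability $1/n$. Hence the
pair always contains the last-ranked item of its holder.

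With probability $1/n$, agent 1 receives $e_1$. Consider such an allocation. If she holds the pair,
it is $\{e_1,e_2\}$, and EF1 fails for agent 2. Otherwise she holds $e_1$ alone, so the pair must
contain $e_2$. If agent 2 holds the pair, it is $\{e_2,e_4\}$. The only other item that agent 3
prefers to $e_4$ is $e_1$, which is taken, so EF1 fails for agent 3. If one of the agents
$3,\ldots,n$ holds the pair, it is $\{e_2,e_3\}$, and EF1 fails for agent 2 in the same way.

For two mixed items, $\cH$ has at most one member, a line through the origin. Name the items so that
$(1,0)$ is not on it. For small $\epsilon>0$, the mechanism uses equal division at
$v_1=(1,\epsilon)$ and $v_2=(1,-\epsilon)$. So agent 2 receives $e_2$ with probability $1/2$. If she
receives only $e_2$, then EF1 fails for her. If she receives both items, it fails for agent 1.
\end{proof}

The result for goods is due to collusion. With $n+1$ goods, order the agents uniformly at random, let
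each of the first $n-1$ pick one item, and give the last agent the remaining two. This mechanism is
SPIE, ETE and ex-post EF1.

\section{Maximin shares for goods}\label{sec:mms}

For goods, equal division can always be implemented by $(1/n)$-MMS allocations \citep{BT25}. This
gives a GSPIE and ETE mechanism. \citet{BFM26} show that equal division cannot guarantee more. We
show that posted trades do not help.

\begin{theorem}\label{thm:mms}
Let $n\ge3$ and $\alpha>1/n$. No mechanism for $n$ agents and $2n-1$ goods is \textnormal{GSPIE},
\textnormal{ETE} and ex-post $\alpha$-\textnormal{MMS}.
\end{theorem}

Suppose that such a mechanism exists. Let $f=f_{\{1\}}$ be the transfer to agent 1 defined in
Section~\ref{sec:structure}.

\begin{lemma}\label{lem:mms}
For every set $B$ of $n-1$ items, agent 1 has a posted trade $d^B$ that is nonnegative on $B$ and
nonpositive on $E\setminus B$, and that has both a positive and a negative entry.
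\end{lemma}

\begin{proof}
Let $L=E\setminus B$, so that $|L|=n$. Define
\begin{align*}
P&=\{a\in D:\ a(e)>a(L)\text{ for all }e\in B,\ \ a(e)<\alpha\,a(L)\text{ for all }e\in L\},\\
Q&=\{b\in D:\ b(B)<\alpha\,b(e)\text{ for all }e\in L\}.
\end{align*}
These sets are open, convex and nonempty; for $P$ this uses $\alpha>1/n$. Let agent 1 report $a\in P$
and all others $b\in Q$. Since $\MMS(b)\ge\min_{e\in L}b(e)$, each of the other agents always
receives an item of $L$. So agent 1 receives at most one. Since $\MMS(a)\ge a(L)$, she must always
receive an item of $B$. Under equal division she would receive only $(n-1)/n$ such items in
expectation. Hence $f\ne0$ throughout $P\times Q$.

By Lemma~\ref{lem:finite}(b), we can choose $a\in P$ and $b\in Q$ on no posted hyperplane. By
\eqref{eq:ir}, the pair $(a,b)$ accepts $d=f(a,b)$. We claim that $d^\perp$ does not meet $P$.
Otherwise, by Proposition~\ref{prop:cross} and Lemma~\ref{lem:finite}(b), some ball $O\subseteq P$
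centered on $d^\perp$ meets no other posted hyperplane. Choose $a',a''\in O$ with
$a'\cdot d<0<a''\cdot d$. The pair $(a',b)$ accepts $d'=f(a',b)$. As $a'$ and $b$ lie on the same
side of $d^\perp$, we have $d'^\perp\ne d^\perp$. So $d'^\perp$ misses $O$, and $a''\cdot d'>0$. Then
$(a'',b)$ accepts both $d$ and $d'$, contrary to Lemma~\ref{lem:posted}. By the symmetric argument,
$d^\perp$ does not meet $Q$.

Thus every pair in $P\times Q$ accepts $d$. In particular, $d$ has entries of both signs. Raising the
value of an item of $B$ by any amount keeps a type in $P$, so $d\ge0$ on $B$. Raising the value of an
item of $L$ keeps a type in $Q$, so $d\le0$ on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
Fix a set $B$ of $n-1$ items, let $d=d^B$, and choose items $g$ and $h$ with $d(g)>0>d(h)$. Since
$n\ge3$, we can choose a set $B'$ of $n-1$ items as follows.
\begin{itemize}
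\item Case 1: some third item $e$ has $d(e)\ne0$. Let $B'$ contain $g$ but not $h$, and let it contain
$e$ exactly if $d(e)<0$.
\item Case 2: $d$ vanishes outside $\{g,h\}$. Let $B'$ contain both $g$ and $h$.
\end{itemize}
Let $d'=d^{B'}$. It is not a positive multiple of $d$, as its sign at $e$ shows in Case 1 and its
sign at $h$ shows in Case 2. Choose items $g'$ and $h'$ with $d'(g')>0>d'(h')$, and let $\eta>0$ be
small.

The vector $a=\chi_g+\eta\chi_{g'}$ has positive inner product with both $d$ and $d'$, because
$d'(g)\ge0$. In Case 1, the vector $b=\chi_h+\eta\chi_{h'}$ has negative inner product with both,
because $d'(h)\le0$. In Case 2 the same is true of $b=\chi_{h'}+\eta\chi_h$, because $h'\notin B'$
and hence $d(h')=0$. Adding a tiny multiple of $\one$ to $a$ and $b$ gives a pair of types that
accepts both $d$ and $d'$. This contradicts Lemma~\ref{lem:posted}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

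On open convex domains of additive valuations, a group-strategyproof lottery that treats equals
equally has very little room to depart from equal division. The room it has does not improve the
order of its worst-case envy, nor its maximin share guarantee for three or more agents. In
particular, some restriction of the domain is needed for the incentive, symmetry and envy guarantees
of $\mathsf{RandChore}$ to hold for all $n$, even if efficiency and equitability are given up.

Several questions remain. First, we do not know whether the fairness bounds hold when ETE is dropped
or replaced by ex-ante envy-freeness. One cannot simply relabel the agents at random, because a
mixture of GSPIE mechanisms need not be GSPIE. Theorem~\ref{thm:structure} itself does need some such
assumption. For goods, transferring $\epsilon v_1/\|v_1\|_2$ from agent 2 to agent 1, with
$\epsilon>0$ small, is GSPIE and never gives equal division. Second, our proofs use coalitions with
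indifferent members, so they do not cover the weaker notion in which every member must gain
strictly. Third, for chores we exclude EF1 only for large $n$, and the exact threshold is unknown.
Finally, our results do not settle the question of \citet{BT25} whether SPIE alone is compatible with
ex-post EF1 for three or more agents.

\newpage
\appendix
\section{Appendix}

\subsection{For Section~\ref{sec:structure}}

\subsubsection{Proof of Proposition~\ref{prop:cross} for four players}\label{app:four}

Call the players $0,1,2,3$. Suppose that $d_1$ is a posted trade of $\{0,1\}$, that $d_2$ is a posted
trade of $\{0,2\}$, and that their hyperplanes are distinct and meet at $p\in D$. Restrict the rule to
an open ball $O$ around $p$ that meets only posted hyperplanes through $p$, and rescale $d_1$ and
$d_2$ so that they remain posted.

\medskip\noindent\textbf{Step 1: the other hyperplanes.}
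No single player has a posted trade. Indeed, the hyperplane of such a trade would pass through $p$
and differ from $d_1^\perp$ or from $d_2^\perp$. A single player and the pair $\{0,1\}$ (or
$\{0,2\}$) divide the players into only three parts. Merging these parts would contradict the
three-player case.

The only remaining way to split the players is $\{0,3\}$ against $\{1,2\}$. By
Lemma~\ref{lem:finite}(a), it has at most one posted hyperplane, say $d_3^\perp$. If $d_3$ is not in
the span of $d_1$ and $d_2$, move $p$ within $d_1^\perp\cap d_2^\perp$ off $d_3^\perp$ and shrink
$O$. If $d_3=\alpha_1d_1+\alpha_2d_2$, we may assume that $\alpha_1\alpha_2\ge0$. Otherwise we replace
$d_1$ by the posted trade $-d_1$ of $\{2,3\}$, and exchange the names $0$ and $2$ and the names $1$
and $3$. In all cases, the set
\[
K=\{u\in O:u\cdot d_1<0,\ u\cdot d_2<0\}
\]
now meets no posted hyperplane.

\medskip\noindent\textbf{Step 2: three distinct reports.}
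Let $g$ be a posted trade of a pair $S=\{i,j\}$. Suppose that $i$ and $j$ report $u_i$ and $u_j$ in
$O^+=\{u\in O:u\cdot g>0\}$, and that the other two players report a common type in
$O^-=\{u\in O:u\cdot g<0\}$. We claim that these two receive $-\lambda g/w(N\setminus S)$ for some
$\lambda\ge1$.

Merge them into one player $*$, and let $y_i,y_j,y_*$ be the outcome. By Step 1 and
Lemma~\ref{lem:finite}(a), the only posted hyperplane of the merged rule is $g^\perp$. If the type of
player $i$ were any $u\in O^-$, the truthful outcome would be zero, by Lemma~\ref{lem:notrade}(b)
with $C=\{j\}$. She could report $u_i$ instead, so $u\cdot y_i\le0$ for all $u\in O^-$. The same holds
for $y_j$. If the type of player $*$ were any $u\in O^+$, the truthful outcome would be zero by
Lemma~\ref{lem:notrade}(a). So $u\cdot y_*\le0$ for all $u\in O^+$.

By continuity, all three inner products are nonpositive for $u\in O\cap g^\perp$. By (T1) they vanish
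there, so $y_i$, $y_j$ and $y_*$ are multiples of $g$. If player $i$ copies player $j$, then by
Lemma~\ref{lem:posted} she receives a multiple of $g$ with coefficient at least $1/w(S)$. Since
$u_i\cdot g>0$, the coefficient of $y_i$ is at least $1/w(S)$ as well. The same holds for $y_j$, and
the claim follows from (T1).

\medskip\noindent\textbf{Step 3: the contradiction.}
Use the coordinates \eqref{eq:coords}, and let $y$ be the outcome at
\[
v_0=\pt{1}{1},\qquad v_1=\pt{\epsilon}{-1},\qquad v_2=\pt{-1}{\epsilon},\qquad v_3=\pt{-1}{-1}.
\]
Step 2 applies to each of the following deviations:
\begin{itemize}
\item player 1 copies player 3, or player 3 copies player 1, with $S=\{0,2\}$ and $g=d_2$;
\item player 2 copies player 3, with $S=\{0,1\}$ and $g=d_1$;
\item player 0 copies player 1, with $S=\{2,3\}$ and $g=-d_1$.
\end{itemize}
In each case the deviating player values $-g$ at $\rho$. Hence $v_i\cdot y_i\ge\rho/w(N)$ for all
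four players. The rule is bounded, so for small $\epsilon$ these values stay positive when $\epsilon$
is replaced by $-\epsilon$ in the types. The types of players 1, 2 and 3 then lie in $K$, and player
0 has no posted trade. By Lemma~\ref{lem:notrade}(b) the outcome is zero, which contradicts (C2).
\qed

\subsection{For Section~\ref{sec:envy}}

\subsubsection{Proof of Theorem~\ref{thm:sqrt}(ii)}\label{app:upper}

\citet[Theorem~1.3]{MS22} prove the following. For any $r$ nonnegative additive valuations and any
number of bundles, the items can be partitioned so that, for each valuation and each ordered pair of
bundles, removing at most $\kappa=O(\sqrt r)$ items from the second bundle makes it worth no more
than the first.

Apply this with $n$ bundles to the $2n$ positive and negative parts $v_i^+$ and $v_i^-$ of the
reports, and match the bundles to the agents uniformly at random. This mechanism always uses equal
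division, so it is GSPIE, ETE and ex-ante envy-free. For agents $i$ and $j$, there are sets
$X\subseteq A_j$ and $Y\subseteq A_i$ of size at most $\kappa$ with
\[
v_i^+(A_i)\ge v_i^+(A_j\setminus X),\qquad v_i^-(A_j)\ge v_i^-(A_i\setminus Y).
\]
We may assume that agent $i$ values the items of $X$ positively and those of $Y$ negatively. Then
$v_i(A_i\setminus Y)\ge v_i(A_j\setminus X)$, so the allocation is EF$(2\kappa)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

Choose $M_1,\ldots,M_T$ independently and uniformly from $\{-1,1\}^s$. For a unit vector $y$, the
variable $M_1\cdot y$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality
therefore gives $\mathbb{E}|M_1\cdot y|\ge1/\sqrt3$. Let $\xi_1,\ldots,\xi_T$ be further independent
uniform signs. We use the symmetrization inequality, and then the contraction inequality for the
$1$-Lipschitz function $|\cdot|$ \citep[Lemmas 26.2 and 26.9]{SB14}. With suprema over unit vectors
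$y$, they give
\begin{align*}
\mathbb{E}\sup_y\Bigl(\mathbb{E}|M_1\cdot y|-\frac1T\sum_t|M_t\cdot y|\Bigr)
&\le\frac2T\,\mathbb{E}\sup_y\sum_t\xi_t|M_t\cdot y|
\le\frac2T\,\mathbb{E}\sup_y\sum_t\xi_t\,M_t\cdot y\\
&=\frac2T\,\mathbb{E}\Bigl\|\sum_t\xi_tM_t\Bigr\|_2\le2\sqrt{s/T}=\frac14 .
\end{align*}
So some choice of the vectors satisfies $\frac1T\sum_t|M_t\cdot y|\ge1/\sqrt3-1/4>1/4$ for all unit
vectors $y$. The lemma follows by scaling. \qed

\end{document}
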